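\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\Prob}{\mathrm{P}}

\title{\bf How Large Must the Neighbourhood Be?\\ Sharp Limits of Local Variance Estimation in the Markov Model of Respondent-Driven Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neighbourhood bootstrap measures uncertainty in Respondent-Driven Sampling (RDS) from small pieces of the recruitment tree. We determine how large such pieces must be. We work in the Markov model with stationary seeds, $c\ge2$ recruits per recruiter and $h$ waves, over all networks whose non-trivial eigenvalues have modulus at most $\lambda$. When $c\lambda^2>1$, the laws of the neighbourhoods of radius $k$ determine the variance of the sample mean to within a factor $1+o(1)$, uniformly over these networks, if and only if
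$$
\frac{k-\kappa h}{h^{1/3}}\to+\infty,\qquad \kappa=\frac2\pi\arccos\frac1{\lambda\sqrt c}.
$$
With two coupons and no eigenvalue restriction, the critical radius is half the number of waves. At any smaller fraction of $h$, we construct regular networks with identical neighbourhood laws whose variances differ by a power of the tree size, and we find the best exponent. The condition becomes $k/\sqrt h\to\infty$ when $c\lambda^2=1$, and $k\to\infty$ when $c\lambda^2<1$. No fixed radius suffices, and the neighbourhood bootstrap is already inconsistent on two-block networks with a bounded design effect.
\end{abstract}

\section{Introduction}

Respondent-Driven Sampling (RDS) surveys a population without a sampling frame by having participants pass coupons to their contacts \citep{Hec97}. The sample is a collection of recruitment trees, one for each \textit{seed}. Responses within a tree are dependent, and the network responsible for the dependence is mostly unobserved.

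Measuring the resulting uncertainty has proved difficult. The bootstrap of \citet{Sal06} tends to give intervals that are too short \citep{Goe10}, while the tree bootstrap of \citet{Bar16} tends to give long ones. \citet{Yau20} proposed the \textit{neighbourhood bootstrap}, which resamples recruiters and collects their recruits. Its premise is that the local structure of the tree carries enough information about the variance. They reported favourable simulations and stated a consistency theorem for $c\lambda^2<1$, where $c$ is the number of coupons and $\lambda$ is the second eigenvalue of the network. This is the range in which the design effect stays bounded \citep{Roh19}.

There is evidence that very local information is not enough. In the work closest to ours, \citet{Ver15} exhibited two networks with the same recruiter-to-recruit transition frequencies and very different variances for a random walk sample. Their networks can be told apart by looking further along the chain, which suggests enlarging the neighbourhood. \citet{Fel26} recently obtained good calibration on empirical networks with a bootstrap fitted to correlations at tree distances up to three. To our knowledge, it has not been established how far one must look, or whether nonlinear features of a neighbourhood could make up for a small radius.

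We answer both questions, in the worst case over networks, for the Markov model on complete trees used by \citet{Yau20}. We give a necessary and sufficient condition on the radius for every $c\ge2$ and every eigenvalue bound. Necessity comes from pairs of networks on which the entire joint law of the data in any one neighbourhood is the same. Sufficiency needs only autocovariances. Above the threshold $c\lambda^2=1$, the critical radius is an explicit fraction of the number of waves, strictly between zero and one. Section \ref{sec:methods} sets out the model. Section \ref{sec:main} contains the construction, the main theorems and their consequences for the bootstrap, including a counterexample to the consistency theorem of \citet{Yau20}. Section \ref{sec:num} gives numerical examples.

\section{Methods}\label{sec:methods}

\subsection{Sampling design and assumptions}

A \textit{network} $G$ is a finite, connected, simple graph on $N$ individuals, together with a non-constant attribute $Z_i\in\{0,1\}$. Write $d_i$ for the degree of individual $i$ and $\mu=N^{-1}\sum_iZ_i$ for the prevalence. For $0<\lambda\le1$, let $\mathcal G_\lambda$ be the class of networks on which all eigenvalues of the simple random walk, apart from the eigenvalue $1$, lie in $[-\lambda,\lambda]$. The class $\mathcal G_1$ contains every network.

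We draw $s$ independent seeds from the stationary law of the walk. Each participant in waves $0,\dots,h-1$ recruits $c\ge2$ neighbours, independently and uniformly with replacement. Each seed thus generates a copy of the complete $c$-ary tree $T$, with $r=(c^{h+1}-1)/(c-1)$ participants, and $n=sr$. We observe the trees and the pair $(Z_u,d_u)$ for every participant $u$. The quantity to be estimated is
$$
\sigma_h^2(G)=n\Var(\bar Z_n),
$$
where $\bar Z_n$ is the sample mean. It does not depend on $s$. On a regular network $\bar Z_n$ equals the RDS-II estimator of \citet{Vol08}.

Throughout, $c$ and $\lambda$ are fixed and $\Lambda=c\lambda^2$. The letter $C$ denotes a positive constant that depends only on $c$ and $\lambda$ and may change from line to line.

\subsection{Local variance estimators}

The neighbourhood of radius $k$ of a participant consists of everyone within distance $k$ in the recruitment tree. It is a tree of diameter at most $2k$. Call two networks \textit{$k$-equivalent} if, for every finite tree $B$ of diameter at most $2k$, their stationary walks indexed by $B$ give the same law to $(Z_u,d_u)_{u\in B}$. The \textit{ambiguity factor}
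$$
A(h,k)=\sup\left\{\frac{\sigma_h^2(G)}{\sigma_h^2(G')}:\ G,G'\in\mathcal G_\lambda\text{ are $k$-equivalent}\right\}
$$
measures what remains unknown about the variance when all these local laws are known exactly.

Let $k=k_h$. A non-negative estimator $\hat\sigma^2=\hat\sigma^2_{h,s}$ has \textit{radius $k$} if, for each $h$ and each network, it converges in probability as $s\to\infty$ to a constant, and this constant is the same on $k$-equivalent networks. By the law of large numbers, this covers any continuous function of finitely many sample averages of statistics of radius-$k$ neighbourhoods. The statistics may be nonlinear and may depend on degrees and waves. The neighbourhood bootstrap variance $n\Var_*(\bar Z_n^*)$ has radius one.

We call $\hat\sigma^2$ \textit{uniformly consistent} if there are numbers $s_0(h)$ such that $\hat\sigma^2_{h,s_h}/\sigma_h^2(G_h)\to1$ in probability as $h\to\infty$, whenever $s_h\ge s_0(h)$ and $G_h\in\mathcal G_\lambda$ are networks on which the stationary variance of $Z$ is bounded away from zero. An estimator is therefore allowed to demand as many seeds as it needs.

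\section{The limits of local variance estimation}\label{sec:main}

\subsection{Ladder networks}\label{sec:ladder}

Our examples have two hidden camps, each arranged in levels $0,\dots,L$. The attribute reveals a person's camp at level $0$ and is a fair coin at all other levels.

Let $J$ be a symmetric matrix indexed by $\{0,\dots,L\}$, with positive rational entries $J_{i,i+1}=J_{i+1,i}=a_i$, all other entries zero, and operator norm $\|J\|<\lambda$. Let $J_k$ be obtained by setting $a_i=0$ for $i\ge k$. With $e_0$ the first coordinate vector, put
$$
\psi=(I-J)^{-1}e_0,\qquad Q_{ij}=\frac{J_{ij}\psi_j}{\psi_i}+\frac{\mathbf 1\{i=j=0\}}{\psi_0}.
$$
The vector $\psi=\sum_{m\ge0}J^me_0$ is positive and rational, with $\psi_0\ge1$. Since $\psi=J\psi+e_0$, the matrix $Q$ is stochastic.

A person has a type $(i,\xi,\zeta)$, made of a level $i$, a camp $\xi=\pm1$ and a coin $\zeta=\pm1$. Set $2Z-1=\xi$ if $i=0$, and $2Z-1=\zeta$ otherwise. At each recruitment the level moves according to $Q$ and the coin is redrawn uniformly. We consider two rules for the camp.
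\begin{itemize}
\item In the \textit{intact} ladder, the camp is inherited when the level changes and is redrawn uniformly when the level stays at $0$.
\item In the \textit{cut} ladder, it is also redrawn on every move between levels $i$ and $i+1$ with $i\ge k$.
\end{itemize}
Define
\begin{equation}\label{eq:g}
g(t)=\frac1r\sum_{u,v\in T}t^{\dist(u,v)},\qquad V(J)=\langle e_0,g(J)e_0\rangle .
\end{equation}

\begin{prop}\label{prop:ladder}
The intact and cut ladders are the type processes of simple random walks on two regular networks $G,G'\in\mathcal G_\lambda$ with the same degree and with prevalence $1/2$. The data have the same law under $G$ and $G'$ on every tree of diameter at most $2k+1$. With $\theta=\psi_0^2/\|\psi\|^2$,
\begin{equation}\label{eq:ladder}
4\sigma_h^2(G)=1-\theta+\theta V(J),\qquad 4\sigma_h^2(G')=1-\theta+\theta V(J_k).
\end{equation}
The population size can be made arbitrarily large without changing the law of the data.
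\end{prop}

All proofs are in the Appendix.

\subsection{The critical radius}

When $\Lambda>1$, let $\kappa=(2/\pi)\arccos(\Lambda^{-1/2})$.

\begin{theo}{\textbf{(Critical radius).}}\label{theo:radius}
Under the design of Section \ref{sec:methods}, let $h\to\infty$ and $0\le k=k_h\le h$. Then $A(h,k)\to1$ if and only if
\begin{equation}\label{eq:cond}
\begin{cases}
k\to\infty, &\text{when } c\lambda^2<1,\\
k/\sqrt h\to\infty, &\text{when } c\lambda^2=1,\\
(k-\kappa h)/h^{1/3}\to+\infty, &\text{when } c\lambda^2>1.
\end{cases}
\end{equation}
\end{theo}

The next theorem gives the cost of too small a radius.

\begin{theo}{\textbf{(Size of the ambiguity).}}\label{theo:size}
Under the same design, the following hold.
\begin{enumerate}
\item If $\Lambda<1$ and $\rho=(1+\sqrt{1-\Lambda})/\sqrt\Lambda$, then for every $k\ge0$,
$$
C^{-1}\rho^{-2k}\le\liminf_{h\to\infty}A(h,k)-1\le\sup_hA(h,k)-1\le C\rho^{-2k}.
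$$
\item If $\Lambda>1$, then as $h\to\infty$, uniformly in $0\le k\le\kappa h$,
$$
\log A(h,k)=h\,\mathcal I(k/h)+O(\log h),\qquad
\mathcal I(\alpha)=2\int_\alpha^\kappa\arccosh\Big(\sqrt\Lambda\cos\frac{\pi\beta}2\Big)\,d\beta .
$$
\end{enumerate}
\end{theo}

Thus, if $k/h\to\alpha<\kappa$, locally identical networks can have variances that differ by the factor $r^{\mathcal I(\alpha)/\log c+o(1)}$, and by no more.

The lower bounds in both theorems come from ladder pairs. These are regular, so the bounds also hold for the RDS-II estimator. The upper bounds use only autocovariances, and hold for any non-constant function of $(Z_i,d_i)$ in place of $Z_i$. In particular they cover the linearized RDS-II variance on irregular networks. That variance corresponds to the function $(Z_i-\mu)\bar d/d_i$, where $\mu$ and the mean degree $\bar d$ are determined by the law of one participant.

\begin{coro}\label{coro:est}
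A uniformly consistent estimator of radius $k$ exists if and only if \eqref{eq:cond} holds, and one may then take $s_0(h)=r^C$.

If \eqref{eq:cond} fails, then for every estimator of radius $k$ there are regular networks in $\mathcal G_\lambda$ with $\mu=1/2$, and numbers of seeds with $r=o(\sqrt n)$, such that along a subsequence
$$
\sqrt n(\bar Z_n-\mu)/\sigma_h\xrightarrow{d}N(0,1),\qquad \hat\sigma^2/\sigma_h^2\xrightarrow{p}\ell\in[0,\infty]\setminus\{1\}.
$$
If $\Lambda>1$ and $\limsup k/h<\kappa$, one can take $\ell\in\{0,\infty\}$.
\end{coro}

In the last case, normal intervals based on $\hat\sigma^2$ either have coverage tending to zero or are too wide by an unbounded factor.

\subsection{Consequences for the bootstrap}

The networks in Corollary \ref{coro:est} may vary with $h$. For specific resampling schemes, fixed examples suffice. A \textit{two-block network} with parameter $t\in[0,1)$ is a regular network with $\mu=1/2$ in which everyone has a fraction $(1+t)/2$ of their ties to people with the same attribute. For rational $t$, the proof of Proposition \ref{prop:ladder} supplies such networks with all eigenvalues other than $1$ and $t$ arbitrarily small.

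\begin{prop}\label{prop:nb}
Consider two-block networks with fixed $t$ and $ct^2<1$. Let $\bar Z_n^*$ be the mean of the recruits of $n_r$ recruiters, drawn with replacement from the $n_r$ recruiters in the sample. If $h\to\infty$ and $r=o(\sqrt n)$, then
$$
\sqrt n(\bar Z_n-\mu)\xrightarrow{d}N\Big(0,\frac{(1+t)^2}{4(1-ct^2)}\Big),\qquad
\sqrt n(\bar Z_n^*-\bar Z_n)\xrightarrow{d}N\Big(0,\frac{1+(c-1)t^2}4\Big),
$$
where the second convergence is conditional on the data, in probability.
\end{prop}

The two variances differ whenever $t>0$. Theorem 1 of \citet{Yau20} therefore does not hold as stated. The proof of their Proposition 1 identifies the limit of the sample variance of the $Z_u$ with the limit of $n\Var(\bar Z_n)$, which omits the covariances.

One could try to repair the method by resampling larger neighbourhoods, with weights that still ignore the attributes. Consider a multiplier bootstrap, in the spirit of \citet{Sha10} and \citet{Koj21}, whose multipliers are independent across trees and have covariance matrix $K$ within a tree. Its variance estimator is
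\begin{equation}\label{eq:K}
\hat\sigma_K^2=\frac1n\sum_{\text{trees}}\ \sum_{u,v}K_{uv}(Z_u-\bar Z_n)(Z_v-\bar Z_n).
\end{equation}

\begin{prop}\label{prop:psd}
Let $K=K_h$ be non-random and positive semidefinite, with $K_{uv}=0$ when $\dist(u,v)>2k$. Fix $t\in(0,1)$ with $ct^2>1$. Suppose that, on two-block networks with parameters $0$ and $t$, the limit of $\hat\sigma_K^2/\sigma_h^2$ as $s\to\infty$ tends to $1$ as $h\to\infty$. Then $k\ge h-O(\log h)$.
\end{prop}

Such bootstraps need nearly all the waves. The estimator that attains the radius in Theorem \ref{theo:radius} does better by extrapolating from short distances to long ones.

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} lists values of $\kappa$. The largest neighbourhoods of radius $\kappa h$ contain on the order of $r^\kappa$ participants.

\begin{table}[ht]
\centering
\caption{The critical radius as a fraction $\kappa$ of the number of waves.}\label{tab}
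\medskip
\begin{tabular}{lcccc}\toprule
&$c=2$&$c=3$&$c=4$&$c=6$\\\midrule
$\lambda=0.8$&0.310&0.487&0.570&0.659\\
$\lambda=0.9$&0.425&0.557&0.625&0.700\\
All networks&$1/2$&0.608&$2/3$&0.732\\\bottomrule
\end{tabular}
\end{table}

For a small ladder pair, take $c=3$, $k=1$, $L=2$ and $(a_0,a_1)=(1/2,3/4)$. Then $\psi=(7,8,6)/3$, $\theta=49/149$ and $\|J\|^2=13/16$. The two networks agree on all trees of diameter three, and so have the same correlations at distances one, two and three. As $h\to\infty$, the design effect $4\sigma_h^2$ of the cut ladder tends to $345/149\approx2.3$. That of the intact ladder is of order $(39/16)^h$, or about $r^{0.81}$.

In Proposition \ref{prop:nb} with $c=3$ and $t=1/2$, the true limiting variance is $9/4$ and the bootstrap variance is $3/8$. The nominal $95\%$ percentile interval has limiting coverage $2\Phi(1.96/\sqrt6)-1\approx58\%$.

\section{Conclusion}

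In the Markov model on complete trees, no fixed neighbourhood determines the variance of an RDS mean over $\mathcal G_\lambda$. Below the design effect threshold, enlarging the neighbourhood reduces the ambiguity geometrically. Above it, the radius must exceed the fraction $\kappa$ of the waves.

These are worst-case statements, and they are compatible with good performance of local methods on particular networks. Our positive result uses a number of seeds polynomial in the tree size and is meant to show that the lower bound is sharp. We have not determined whether the same radius suffices under the weaker requirement $r=o(\sqrt n)$, or what the critical radius is on irregular recruitment trees.

\appendix
\section*{Appendix}

\subsection*{Preliminary results}

By the spectral theorem, the covariance of the attributes of two participants at distance $l$ is $\gamma(l)=\int t^l\,d\nu_G(t)$, for a non-zero positive measure $\nu_G$ on $[-\lambda,\lambda]$. Hence
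$$
\sigma_h^2(G)=\int g\,d\nu_G
$$
\citep[Theorem 2.1]{Roh19}. For $k$-equivalent networks, these measures have the same moments of orders $0,\dots,2k$. Put
$$
y=ct^2,\qquad g(t)=g_0(y)+t\,g_1(y),\qquad W(y)=\sum_{j=0}^hy^j .
$$

\begin{lemm}\label{lem:g}
The polynomials $g_0$ and $g_1$ have degrees $h$ and $h-1$. The coefficients of $g_0$ lie in $[1/4,4]$, with $g_0(0)=1$, and those of $g_1$ lie in $[0,4]$. Moreover $W(y)/C\le g(t)\le8W(y)$ for $|t|\le1$.
\end{lemm}

\noindent\textit{Proof.} At most $rc^{-m}$ vertices of $T$ have $m$ or more waves below them. So at most $rc^{\min(a,b)}$ ordered pairs lie $a$ and $b$ waves below their last common ancestor. Summing over $a+b=l$ gives at most $4rc^{\lfloor l/2\rfloor}$ ordered pairs at distance $l$. For $1\le j\le h$, the leaves alone give $c^h(c^j-c^{j-1})\ge rc^j/4$ ordered pairs at distance $2j$, since $r\le2c^h$. This proves everything except the lower bound on $g$.

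The kernel $t^{\dist(u,v)}$ is the covariance of the stationary autoregression $Y_u=tY_{\mathrm{parent}(u)}+\sqrt{1-t^2}\,\varepsilon_u$. Expanding $\sum_uY_u$ in the root value and the innovations gives
\begin{equation}\label{eq:AR}
rg(t)=\Sigma_h^2+(1-t^2)\sum_{j=0}^{h-1}c^{h-j}\Sigma_j^2,\qquad \Sigma_j=\sum_{i=0}^j(ct)^i .
\end{equation}
If $y\le3/4$, then $W\le4$ and the term $j=0$ gives $g\ge5/16$. If $y>3/4$, then $|ct|>\sqrt{3/2}$, so
$$
|\Sigma_j|\ge|ct|^j\,\frac{|ct|-1}{|ct|+1}\ge\frac{|ct|^j}{10},\qquad 200\,g(t)\ge y^h+(1-t^2)\sum_{j<h}y^j .
$$
The last expression is at least $W/4$. This is clear if $t^2\le3/4$, and otherwise $y>3/2$ and $y^h\ge W/3$. \hfill$\square$

\begin{lemm}\label{lem:upper}
(i) If a polynomial $p$ of degree at most $2k$ satisfies $ag\le p\le a'g$ on $[-\lambda,\lambda]$, with $a>0$, then $A(h,k)\le a'/a$.

(ii) Let $k\ge1$ and $R>\Lambda$. Let $q$ be a polynomial of degree at most $k$ with $|q|\le W$ on $[0,\Lambda]$ and $q(R)>0$. Then some polynomial $p$ of degree at most $2k$ satisfies $|g-p|\le C\{W(R)/q(R)\}\,g$ on $[-\lambda,\lambda]$.
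\end{lemm}

\noindent\textit{Proof.} Part (i) holds because $\int p\,d\nu_G=\int p\,d\nu_{G'}$ for $k$-equivalent networks.

For (ii), let $f$ be $g_0$ or $g_1$. Let $p_f$ minimize $\max_{[0,\Lambda]}|f-p_f|/W$ among polynomials of degree at most $k-1$, and suppose the minimum $\epsilon$ is positive. By Chebyshev's alternation theorem, $(f-p_f)/W$ takes the values $\pm\epsilon$ alternately at points $y_0<\dots<y_k$ of $[0,\Lambda]$. Put
$$
\Omega(y)=\prod_{i=0}^k(y-y_i),\qquad S=\sum_{i=0}^k\frac{W(y_i)}{|\Omega'(y_i)|},\qquad \Pi=\prod_{i<k}(R-y_i).
$$
The divided difference $f[y_0,\dots,y_k]=\sum_i(f-p_f)(y_i)/\Omega'(y_i)$ has modulus $\epsilon S$. Lagrange interpolation gives $q(R)\le S\,\Pi$.

The divided difference of $y^j$ is zero for $j<k$. For $j\ge k$ it is the complete homogeneous symmetric polynomial of degree $j-k$ in $y_0,\dots,y_k$. It is non-negative, and replacing $y_k$ by $R$ shows that it is at most $R^{j-k}\prod_{i<k}(1-y_i/R)^{-1}=R^j/\Pi$. Since $f$ has non-negative coefficients, $\epsilon S\le f(R)/\Pi$. Therefore $\epsilon\le f(R)/q(R)\le4W(R)/q(R)$. Take $p(t)=p_{g_0}(y)+t\,p_{g_1}(y)$ and apply Lemma \ref{lem:g}. \hfill$\square$

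\subsection*{Proof of Proposition \ref{prop:ladder}}

The construction uses the classical correspondence between tridiagonal matrices and birth-and-death chains \citep{Kar59}.

\medskip\noindent\textit{Spectrum and variance.} Both type chains are reversible for the law that gives mass $\psi_i^2/(4\|\psi\|^2)$ to $(i,\xi,\zeta)$. Their transition operators preserve three orthogonal subspaces, which together span all functions of the type.
\begin{itemize}
\item Functions odd in $\zeta$ are sent to zero.
\item On functions $\xi\phi(i)$, the operator is conjugate by $\mathrm{diag}(\psi)$ to $J$ in the intact ladder and to $J_k$ in the cut ladder. The entries are non-negative, so $\|J_k\|\le\|J\|$.
\item On functions $\phi(i)$, it is conjugate to $J+e_0e_0^\top/\psi_0$. By rank-one interlacing, all eigenvalues except the largest, which is $1$, lie in $[-\|J\|,\|J\|]$.
\end{itemize}
All non-trivial eigenvalues thus have modulus less than $\lambda$. Since $2Z-1=\xi\mathbf 1\{i=0\}+\zeta\mathbf 1\{i\ne0\}$, the intact ladder has
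$$
4\gamma(l)=\theta\langle e_0,J^le_0\rangle+(1-\theta)\mathbf 1\{l=0\}.
$$
The same holds for the cut ladder with $J_k$, and \eqref{eq:ladder} follows.

\medskip\noindent\textit{Local laws.} Let $B$ have diameter at most $2k+1$. The levels on $B$ have the same law in both chains, so condition on them. The camps are then constant on the components formed by the edges along which they are inherited, and are independent and uniform across components. The law of the attributes depends only on how these components partition the vertices at level $0$. A path of length at most $2k+1$ between two such vertices cannot reach level $k+1$. The partition is therefore the same in both chains.

\medskip\noindent\textit{Realization by graphs.} Split each type into equally likely copies, their number being proportional to its stationary probability, which is rational. This adds only zero eigenvalues. The two transition matrices become symmetric, with entries of the form $m_{xy}/m$ for integers $m_{xy}$ and a common $m$.

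Choose a large multiple $d$ of $2m$ with $d+1$ prime. The $m$th powers form a subgroup of $\mathbb F_{d+1}^\times$ of index $m$ that contains $-1$. Let $S_{xy}=S_{yx}$ be a union of $m_{xy}$ of its cosets. The individuals are the pairs $(x,a)$ with $a\in\mathbb F_{d+1}$, and $(x,a)$ is tied to $(y,b)$ when $a-b\in S_{xy}$. This graph is simple and $d$-regular, and the first coordinate of its random walk is the required chain.

The remaining eigenvalues come from functions $\phi(x)\chi(a)$, where $\chi$ is a non-trivial additive character. By the Gauss sum bound, the sum of $\chi$ over a coset has modulus at most $\sqrt{d+1}$. These eigenvalues therefore have modulus at most $m\sqrt{d+1}/d$, which is less than $\lambda$ for large $d$. In particular the eigenvalue $1$ is simple, so the graph is connected.

Finally, every $d$-regular graph has a two-fold cover whose new adjacency eigenvalues have modulus $O(\sqrt{d\log^3d})$ \citep{Bil06}. For large $d$, repeated covers increase $N$ without leaving $\mathcal G_\lambda$ or changing the law of the data. \hfill$\square$

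\medskip
Since $1/\theta\le\|\psi\|^2$, formula \eqref{eq:ladder} gives
\begin{equation}\label{eq:lower}
A(h,k)-1\ \ge\ \frac{V(J)-V(J_k)}{V(J_k)+\|(I-J)^{-1}e_0\|^2},\qquad V(J)\ge V(J_k)\ge1 .
\end{equation}
By continuity, \eqref{eq:lower} extends to real $a_i\ge0$ whenever $\|J\|\le\lambda$ and $\|J\|<1$. All our lower bounds on $A$ are derived from it.

\subsection*{Proof of Theorems \ref{theo:radius} and \ref{theo:size} when $\Lambda\le1$}

Let $(S_l)$ be the simple random walk on $\mathbb Z$ started at $0$, and let $T_l$ be the Chebyshev polynomials. We use the standard identity
\begin{equation}\label{eq:gf}
\sum_{j\ge0}\Lambda^j\,\Prob(S_{2j}=2m)=\frac{\rho^{-2|m|}}{\sqrt{1-\Lambda}}\qquad(\Lambda<1).
\end{equation}

\noindent\textit{Lower bounds.} Take $L=h$, $a_0=\lambda/\sqrt2$ and $a_i=\lambda/2$ for $i\ge1$. Then $J/\lambda$ is the transition operator of $(S_l)$ compressed to the even functions on $[-h,h]$, so $\|J\|\le\lambda\le1/\sqrt2$. For $j\le h$ we have $\langle e_0,J^{2j}e_0\rangle=\lambda^{2j}\Prob(S_{2j}=0)$, and odd powers contribute nothing. Replacing $J$ by $J_k$ removes the paths that leave $[-k,k]$. By reflection, these have probability at least $\Prob(S_{2j}=2k+2)$. Lemma \ref{lem:g} and \eqref{eq:lower} give
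$$
A(h,k)-1\ge\frac{\sum_{j\le h}\Lambda^j\,\Prob(S_{2j}=2k+2)}{C\sum_{j\le h}\Lambda^j\,\Prob(S_{2j}=0)} .
$$
If $\Lambda<1$, let $h\to\infty$ and use \eqref{eq:gf}. This proves the lower bound in Theorem \ref{theo:size}(1), and hence the necessity of $k\to\infty$. If $\Lambda=1$ and $k=O(\sqrt h)$ along a subsequence, both sums are of order $\sqrt h$ by the local central limit theorem. Then $A$ does not tend to $1$.

\medskip\noindent\textit{Upper bound for $\Lambda<1$.} Write $y=\Lambda x^2$ with $0\le x\le1$. In the identity $x^{2j}=\mathrm E\,T_{|S_{2j}|}(x)$, keep the terms with $|S_{2j}|<2k$, as in \citet{New76}. This approximates $y^j$ by a polynomial in $y$ of degree less than $k$, with error at most $\Lambda^j\Prob(|S_{2j}|\ge2k)$. By \eqref{eq:gf} and Lemma \ref{lem:g}, we obtain a polynomial $p(t)$ of degree at most $2k$ with $|g-p|\le C\rho^{-2k}g$. Lemma \ref{lem:upper}(i) gives the claim for all large $k$. For the other values of $k$, take $p=1$.

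\medskip\noindent\textit{Upper bound for $\Lambda=1$.} Let $x=k/\sqrt h\ge1$, and take
$$
q(y)=\frac{T_k(2y-1)-1}{4x^2(y-1)},\qquad R=1+\frac1h .
$$
As $|T_k|\le1$ and $|T_k'|\le k^2$ on $[-1,1]$, we have $|q(y)|\le\frac12\min\{h,(1-y)^{-1}\}\le W(y)$ on $[0,1]$. Also $W(R)\le Ch$ and $T_k(1+2/h)\ge\cosh x$. Thus $W(R)/q(R)\le Cx^2/(\cosh x-1)$, which tends to zero as $x\to\infty$. Lemma \ref{lem:upper} completes the proof. \hfill$\square$

\subsection*{Proof of Theorems \ref{theo:radius} and \ref{theo:size} when $\Lambda>1$}

The argument draws on the theory of weighted polynomials \citep{Saf97}. The function $b$ below is the Mhaskar--Rakhmanov--Saff endpoint for the weight $\max(1,y)^{-h}$, and writing the potential as an integral of Green functions follows \citet{Buy99}. We prove the estimates that we need. Throughout, $h$ is large.

\medskip\noindent\textit{Step 1: an explicit potential.} For $0\le\beta<1$ put $b(\beta)=\sec^2(\pi\beta/2)$, so that $b(0)=1$ and $b(\kappa)=\Lambda$. Let $\omega_\beta$ be the arcsine law on $[0,b(\beta)]$. The Green function of this interval is
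$$
\Gamma_\beta(z)=\int\log|z-x|\,d\omega_\beta(x)-\log\frac{b(\beta)}4 .
$$
It is continuous and non-negative on $\mathbb C$, vanishes on the interval, and equals $2\arccosh\sqrt{y/b(\beta)}$ at real $y\ge b(\beta)$. It is $O(|z-b(\beta)|^{1/2})$ near $b(\beta)$. For $z\in\mathbb C$ and $y\ge0$, define
$$
H_\alpha(z)=\int_0^\alpha\Gamma_\beta(z)\,d\beta,\qquad D_\alpha(y)=\int_\alpha^1\Gamma_\beta(y)\,d\beta .
$$
Then $D_\alpha=0$ on $[0,b(\alpha)]$, and $D_\alpha(\Lambda)=\mathcal I(\alpha)$ for $\alpha\le\kappa$.

For $y>b(\beta)$ we have $\Gamma_\beta'(y)=\{y(y-b(\beta))\}^{-1/2}$. The substitution $v=\sin(\pi\beta/2)$ gives, for $y\ge b(\alpha)>1$,
$$
\int_0^\alpha\Gamma'_\beta(y)\,d\beta=\frac2\pi\int_0^{\sin(\pi\alpha/2)}\frac{dv}{\sqrt{y(y-1-yv^2)}}
=\frac2{\pi y}\arcsin\Big(\sin\frac{\pi\alpha}2\sqrt{\frac y{y-1}}\Big).
$$
When $b(\alpha)=y$ this equals $1/y$. Integrating in $y$ yields
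\begin{equation}\label{eq:HD}
H_\alpha(y)+D_\alpha(y)=\log\max(1,y)\qquad(y\ge0).
\end{equation}
Consequently, with $b=b(\alpha)>1$,
\begin{equation}\label{eq:Dprime}
D_\alpha'(y)=\frac2{\pi y}\arctan\sqrt{\frac{y-b}{(b-1)y}}\qquad(y>b).
\end{equation}
So $D_\alpha(y)$ is $(y-b)^{3/2}$ times a function that is analytic and positive at $b$. On a small disc about $b$, slit to the left of $b$, the function $\log|z|-H_\alpha(z)$ is the real part of the analytic continuation of $D_\alpha$. Hence, uniformly for $\alpha$ near $\kappa$, and for complex $z$ and real $y\ge b$ near $b$,
\begin{equation}\label{eq:edge}
\big|H_\alpha(z)-\log|z|\big|\le C|z-b|^{3/2},\qquad H_\alpha(y)-\log y\le-(y-b)^{3/2}/C .
\end{equation}

Now suppose that $b(\alpha)\le\Lambda$, and that $p$ has degree at most $k$ and satisfies $|p|\le2g_0$ on $[0,b(\alpha)]$. On this interval, $|(y-1)p(y)|\le8|y^{h+1}-1|\le8\Lambda e^{hH_\alpha(y)}$. It follows that
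\begin{equation}\label{eq:BW}
|(z-1)p(z)|\le8\Lambda\exp\{hH_\alpha(z)+(k+1-\alpha h)\Gamma_\alpha(z)\}\qquad(z\in\mathbb C).
\end{equation}
Indeed, the logarithm of the ratio of the two sides is subharmonic off the interval, bounded above at infinity and non-positive on the interval, so the maximum principle applies.

\medskip\noindent\textit{Step 2: from approximation error to ladders.} We use the duality between polynomial approximation and moment matching, familiar from lower bounds in functional estimation \citep{Lep99}. Let $\Lambda_h=\Lambda(1-1/h)^2$, and let $p_h$ attain
$$
E=\min_{\deg p\le k}\ \max_{[0,\Lambda_h]}\frac{|g_0-p|}{g_0}.
$$
Then $E<1$ and $|p_h|\le2g_0$ on $[0,\Lambda_h]$. We claim that
\begin{equation}\label{eq:dual}
A(h,k)-1\ge\frac EC,\qquad A(h,k)\ge\frac1{(1+h^2)(1-E)} .
\end{equation}

Assume $E>0$, as the claim is otherwise trivial. The divided difference at the $k+2$ alternation points, suitably scaled, is a signed measure $\eta_+-\eta_-$ that annihilates polynomials of degree at most $k$ and satisfies $\int g_0\,d\eta_\pm=1\pm E$. The positive measures $\eta_\pm$ have equal mass. Normalize them and lift them through $y=ct^2$ to symmetric probability measures $\nu_\pm$ on $|t|\le\lambda(1-1/h)$. These have the same moments up to order $2k$. Being distinct, each has at least $k+1$ atoms.

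Let $J$ be the Jacobi matrix of $\nu_+$, that is, the matrix of multiplication by $t$ in its orthonormal polynomials. It is finite and tridiagonal, with zero diagonal and positive off-diagonal entries. Its norm is at most $\lambda(1-1/h)$, and $V(J)=\int g\,d\nu_+$. The entries $a_0,\dots,a_{k-1}$ are determined by the moments up to order $2k$, so the Jacobi matrix of $\nu_-$ shares them. That matrix thus dominates $J_k$ entrywise, after padding with zeros. Since $g$ has non-negative coefficients,
$$
V(J_k)\le\int g\,d\nu_-\le(1-E)V(J).
$$
Furthermore,
$$
\|(I-J)^{-1}e_0\|^2=\int(1-t)^{-2}d\nu_+\le\min\{h^2,\ CV(J)\}.
$$
For the second bound, note that $(1-t)^{-2}\le16$ when $t\le3/4$, while $h^2\le Cg_0(ct^2)$ when $t>3/4$. Substituting these estimates in \eqref{eq:lower} proves \eqref{eq:dual}.

\medskip\noindent\textit{Step 3: necessity in Theorem \ref{theo:radius}.} Suppose that, along a subsequence, $A(h,k)\to1$ and $k\le\kappa h+Mh^{1/3}$ for a fixed $M>0$. Then $E\to0$ by \eqref{eq:dual}. Choose $\alpha$ with $b(\alpha)=\Lambda_h$, so that $\alpha=\kappa+O(1/h)$, and put
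$$
F_h(w)=\frac{p_h(z)}{z^h},\qquad z=\Lambda_h+wh^{-2/3}.
$$
By \eqref{eq:edge} and \eqref{eq:BW}, on any fixed disc and for all large $h$, the function $F_h$ is analytic and
\begin{align}
|F_h(w)|&\le C\exp\{C|w|^{3/2}+C(M+1)|w|^{1/2}\},\nonumber\\
|F_h(w)|&\le C\exp\{-w^{3/2}/C+C(M+1)w^{1/2}\}\qquad(w>0).\label{eq:decay}
\end{align}
The constants do not depend on the disc.

By Lemma \ref{lem:g}, the function $g_0(z)/z^h$ and its derivative are bounded near $\Lambda$ uniformly in $h$, and its value at $\Lambda$ is at least $1/4$. Along a further subsequence this value tends to some $\ell\ge1/4$. As $E\to0$, we get $F_h(w)\to\ell$ for every real $w<0$. By Vitali's theorem, $F_h(w)\to\ell$ for every $w\in\mathbb C$. This contradicts \eqref{eq:decay} when $w$ is large.

\medskip\noindent\textit{Step 4: the lower bound in Theorem \ref{theo:size}(2).} Let $k\le\kappa h$ and $\alpha=(k+1)/h$. If $b(\alpha)<\Lambda_h$, then \eqref{eq:BW} gives
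$$
(1-E)\Lambda_h^h/4\le p_h(\Lambda_h)\le Ce^{hH_\alpha(\Lambda_h)} .
$$
By \eqref{eq:HD}, $1-E\le Ce^{-hD_\alpha(\Lambda_h)}$. This also holds if $b(\alpha)\ge\Lambda_h$, since then $D_\alpha(\Lambda_h)=0$. The function $D_\alpha(y)$ is Lipschitz in $\alpha$ and in $y\in[1,\Lambda]$, so $hD_\alpha(\Lambda_h)\ge h\mathcal I(k/h)-C$. Now \eqref{eq:dual} gives
$$
A(h,k)\ge e^{h\mathcal I(k/h)}/(Ch^2).
$$

\medskip\noindent\textit{Step 5: polynomials that follow the potential.} Let $m\ge1$ be an integer, let $\tau>m$, and put $\alpha=m/\tau$ and $b=b(\alpha)$. The measure $\omega=\tau\int_0^\alpha\omega_\beta\,d\beta$ has mass $m$. Choose $0=x_0<\dots<x_m=b$ dividing $[0,b]$ into cells of mass one, and put
$$
q(y)=\prod_{i=1}^{m-1}(y-x_i),\qquad U(y)=\int\log|y-x|\,d\omega(x)=\tau H_\alpha(y)+\text{const}.
$$
Given $y\ge0$, let $B_y$ be a cell containing $y$, or the last cell if $y>b$. If a function $\phi$ on $[0,b]$ decreases to the left of $y$ and increases to its right, then
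\begin{equation}\label{eq:cells}
\sum_{i=1}^{m-1}\phi(x_i)\le\int\phi\,d\omega-\int_{B_y}\phi\,d\omega .
\end{equation}
To see this, compare $\phi(x_i)$ with the integral over the adjacent cell on the side away from $B_y$.

To bound the last term we use two facts. First, since $b(\beta)\ge1$, each $\omega_\beta$ gives mass at most $C\sqrt\delta$ to an interval of length $2\delta$. Second, if $X\ge1$ and $\omega\{x:|x-y|\le\epsilon\Delta\}\le X\sqrt\epsilon$ for all $0<\epsilon\le1$, then
\begin{equation}\label{eq:logint}
\int_{B_y}\log^+\frac\Delta{|x-y|}\,d\omega(x)\le\int_0^\infty\min(1,Xe^{-v/2})\,dv=2\log X+2 .
\end{equation}

\medskip\noindent\textit{Step 6: sufficiency in Theorem \ref{theo:radius}.} Let $k'=k-\kappa h$, with $k'/h^{1/3}\to\infty$ and $k\le h$. Apply Step 5 with $\tau=h$ and $m=\lceil\kappa h+k'/2\rceil$. Then $\alpha>\kappa$, and $\alpha$ is bounded away from $1$, so $\Lambda<b\le C$. Convexity of $b(\cdot)$ gives
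\begin{equation}\label{eq:convex}
b-b(\beta)\ge(\Lambda-1)(\alpha-\beta)\qquad(0\le\beta\le\alpha).
\end{equation}
Set $R=b+h^{-2/3}$, fix $y\in[0,\Lambda]$, and let $\Delta=R-y$. By \eqref{eq:convex} with $\beta=\kappa$,
$$
h^{2/3}\Delta\ge k'/(Ch^{1/3})\to\infty .
$$

The interval $[y-\Delta,y+\Delta]$ meets the support of $\omega_\beta$ only if $b(\beta)\ge b-2\Delta$. By \eqref{eq:convex}, such $\beta\le\alpha$ form a set of length at most $C\Delta$. So \eqref{eq:logint} applies with $X=Ch\Delta^{3/2}$.

The function $\phi(x)=\log\{|y-x|/(R-x)\}$ has the monotonicity required in \eqref{eq:cells}, and $-\phi(x)\le\log2+\log^+(\Delta/|x-y|)$. Therefore
$$
\frac{|q(y)|}{q(R)}\le Ch^2\Delta^3\,e^{hH_\alpha(y)-hH_\alpha(R)}\le C(h^{2/3}\Delta)^3\,\frac{W(y)}{R^h}.
$$
The last step uses \eqref{eq:HD} and the bound $hD_\alpha(R)\le C$, which follows from \eqref{eq:Dprime}.

To remove the cubic factor, let $j=\lceil h^{1/3}\rceil$ and
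$$
f(y)=\frac{T_j(2y/b-1)-1}{y-b}.
$$
We have $|f(y)|\le2/(b-y)\le4/\Delta$. Since $T_j$ is convex on $[1,\infty)$ and $T_j'(1)=j^2$, we also have $f(R)\ge2j^2/b$. The polynomial $\tilde q=qf^4$ has degree at most $m+4j\le k$, and
$$
\frac{|\tilde q(y)|}{\tilde q(R)}\le\frac C{h^{2/3}\Delta}\,\frac{W(y)}{R^h}\le\frac{Ch^{1/3}}{k'}\,\frac{W(y)}{W(R)}\qquad(0\le y\le\Lambda),
$$
because $W(R)\le CR^h$. Lemma \ref{lem:upper}(ii), applied to a multiple of $\tilde q$, gives a polynomial $p$ of degree at most $2k$ with $|g-p|\le C(h^{1/3}/k')\,g$. By Lemma \ref{lem:upper}(i), $A(h,k)\to1$.

\medskip\noindent\textit{Step 7: the upper bound in Theorem \ref{theo:size}(2).} Let $k\le\kappa h$. For each integer $1\le m\le k/2$, apply Step 5 with $\tau=h/2$, so that $\alpha=\alpha_m=2m/h\le\kappa$. Take $\phi(x)=\log|y-x|$ in \eqref{eq:cells}, and $\Delta=1$ and $X=Ch$ in \eqref{eq:logint}. This gives $|q(y)|\le Ch^2e^{U(y)}$ for all $y\ge0$. For $b(\alpha_m)\le y\le\Lambda$, comparing each $\log(y-x_i)$ with the integral over the cell to its right gives $q(y)\ge e^{U(y)}/\Lambda$.

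A constant multiple $q_m$ of $q^2$ therefore has degree at most $k$ and satisfies
$$
0\le q_m\le Ch^4W\ \text{ on }[0,\Lambda],\qquad
q_m(y)\ge\Lambda^{-2}y^he^{-hD_{\alpha_m}(y)}\ \text{ on }[b(\alpha_m),\Lambda].
$$
Both bounds also hold for $q_0=1$, with $\alpha_0=0$.

Given $y\in[1,\Lambda]$, take the largest $m\le k/2$ with $b(\alpha_m)\le y$. Then either $y<b(\alpha_{m+1})$ or $\alpha_{m+1}>k/h$. In both cases $D_{\alpha_{m+1}}(y)\le\mathcal I(k/h)$, so $hD_{\alpha_m}(y)\le h\mathcal I(k/h)+C$. For $y\le1$ we use $q_0$. Since $W(y)\le(h+1)\max(1,y)^h$,
$$
\frac{e^{-h\mathcal I(k/h)}}{Ch}\,W\le\sum_{0\le m\le k/2}q_m\le Ch^5\,W\qquad\text{on }[0,\Lambda].
$$
Lemmas \ref{lem:g} and \ref{lem:upper}(i) give $A(h,k)\le Ch^6e^{h\mathcal I(k/h)}$. \hfill$\square$

\subsection*{Proof of Corollary \ref{coro:est}}

Suppose \eqref{eq:cond} holds. The proofs above provide polynomials $p(t)=\sum_{l\le2k}p_lt^l$ with $p/g\to1$ uniformly on $[-\lambda,\lambda]$. Let $\hat\gamma(l)$ be the average of $Z_uZ_v$ over pairs at distance $l$ in the same tree, minus $\bar Z_n^2$. The estimator
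$$
\hat\sigma^2=\max\Big\{0,\ \sum_{l\le2k}p_l\,\hat\gamma(l)\Big\}
$$
has radius $k$, and $\sum_lp_l\gamma(l)=\{1+o(1)\}\sigma_h^2$ uniformly over $\mathcal G_\lambda$. Independence of the trees gives $\mathrm E|\hat\gamma(l)-\gamma(l)|\le Cs^{-1/2}$. For large $h$ we have $|p|\le2r$ on $[-\lambda,\lambda]$, and expanding $p$ in Chebyshev polynomials gives $\sum_l|p_l|\le C^h$. Finally, $\sigma_h^2\ge\gamma(0)/C$ by Lemma \ref{lem:g}. Hence $s\ge r^C$ seeds suffice.

Suppose \eqref{eq:cond} fails. Along a subsequence there are $k$-equivalent ladder pairs with variance ratios $A_h\ge1+\delta$, for some $\delta>0$. On each pair the estimator has a common limit $v_h$ as $s\to\infty$. For at least one member, $v_h/\sigma_h^2$ lies outside $(A_h^{-1/2},A_h^{1/2})$. Choose that member, and pass to a subsequence along which $v_h/\sigma_h^2\to\ell\ne1$.

Take $s\ge hr$, larger than any prescribed $s_0(h)$, and so large that $\Prob(|\hat\sigma^2-v_h|>1/h)\le1/h$. Ladders have $\sigma_h^2\ge1/4$, so $\hat\sigma^2/\sigma_h^2\to\ell$ in probability. The tree totals are independent and bounded by $r=o(\sqrt n)$, so Lindeberg's theorem gives the normal limit. If $\Lambda>1$ and $\limsup k/h<\kappa$, Theorem \ref{theo:size}(2) allows $A_h\to\infty$, which forces $\ell\in\{0,\infty\}$. \hfill$\square$

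\subsection*{Proof of Proposition \ref{prop:nb}}

On a two-block network $\gamma(l)=t^l/4$, so $\sigma_h^2=g(t)/4$. When $ct^2<1$, formula \eqref{eq:AR} gives
$$
g(t)\to(1-t^2)(c-1)\sum_{j\ge0}c^{-j-1}\Sigma_j^2=\frac{(1+t)^2}{1-ct^2}.
$$
Lindeberg's theorem for the tree totals gives the first limit.

Let $Y_w\in[0,c]$ be the sum of the attributes of the recruits of $w$. Then $\Var(Y_w)=c\{1+(c-1)t^2\}/4$. Since $s\to\infty$, the empirical variance of the $Y_w$ tends to this value in probability. Given the data, $cn_r\bar Z_n^*$ is a sum of $n_r$ independent draws from the $Y_w$, and $cn_r/n=1-1/r\to1$. The conditional mean of $\bar Z_n^*$ is the average over non-seeds, which differs from $\bar Z_n$ by $O_P(r^{-1}s^{-1/2})=o_P(n^{-1/2})$. The central limit theorem for bounded summands gives the second limit. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:psd}}

Let $M_l$ be the indicator matrix of the pairs at distance $l$ in $T$. As $s\to\infty$, $\hat\sigma_K^2$ tends to $\tr(K\sum_{l\le2k}t^lM_l)/(4r)$ on the network with parameter $t$, and to $\tr(K)/(4r)$ on the network with parameter $0$. The hypothesis for the latter gives $\tr(K)/r\to1$.

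Let $B_{uw}=1$ if $w$ recruited $u$, and $B_{uw}=0$ otherwise. Then $\|B\|=\sqrt c$, and $M_l\le\sum_{a+b=l}B^a(B^\top)^b$ entrywise. So $\|M_l\|\le(l+1)c^{l/2}$. As $K$ is positive semidefinite, the hypothesis for parameter $t$ gives
$$
g(t)\le\{1+o(1)\}\sum_{l\le2k}(l+1)(\sqrt c\,t)^l=O\big((k+1)(ct^2)^k\big).
$$
Lemma \ref{lem:g} gives $g(t)\ge(ct^2)^h/4$. Thus $(ct^2)^{h-k}=O(k+1)$, and $k\ge h-O(\log h)$. \hfill$\square$

\end{document}
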